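# Approximate degree and the cost of Gaussian sums in switching-mode continuous domains

Claude

*Autonomous unpublished manuscript*

**Abstract** Switching-mode POMDP planners write mode probabilities and α-functions as sums of Gaussians, so that backups have a closed form. We determine how many Gaussians this takes when the target depends on which side of each of $D$ walls the state lies. For fixed $D$ and fixed error, apart from finitely many error values, resolving the walls to width $\delta\to0$ takes $(\log 1/\delta)^{d+o(1)}$ Gaussians. Here $d$ is the approximate degree of the underlying Boolean function, or its nonnegative approximate degree if the weights must be nonnegative. Means and covariances are unrestricted. For signed weights the lower bound assumes that no component exceeds $\exp\exp((\log 1/\delta)^{o(1)})$ on the domain.

We then construct two planning problems whose dimension is linear in the horizon $T$ and whose modes use $F\ge T^{\omega(1)}$ Gaussians each. In the first, no projection with constant relative error and similarly bounded components improves the exponent of exact backups. In the second, a nonnegative projection with relative error $1/4$ needs $F^{\Omega(T)}$ components, while $F^{O(\sqrt T)}$ signed components suffice.

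**Keywords** Partially observable Markov decision process · Gaussian sums · Lower bounds · Approximate degree

**Mathematics Subject Classifications** 90C40 · 41A46 · 68Q17

## 1 Introduction

A robot moves differently in free space than against a wall, and differently on rock than on sand. The SM-POMDP planner of Brunskill et al. [1], which builds on Porta et al. [12], captures such effects with a discrete mode whose probability depends on the continuous state. That probability is written as a sum of Gaussians instead of a softmax, which keeps backups in closed form.

Brunskill et al. identify two costs of this choice. The mode model may need many components. The α-functions also grow exponentially with the horizon, so they must be projected onto smaller sums. Burks et al. [3] found the analogous problem for observation models serious enough to give up exact backups in favor of variational ones. These works do not establish how large either cost has to be.

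Approximation theory gives partial answers. Erb et al. [5] prove upper bounds for anisotropic Gaussians in the plane. Ma et al. [9] prove sharp bounds for univariate mixtures with a common variance. Darrow [4] obtains sharp rates on the line with free centers, free widths and unrestricted signed weights. He assigns each Gaussian to a range of scales, as we do, and treats some multivariate targets by restricting them to lines. A line crosses each wall only once, however, so it cannot reveal a cost that multiplies from one wall to the next. Loconte et al. [8] show that subtraction can shrink exact representations by structured probabilistic circuits exponentially. Our question concerns approximation by Gaussians with arbitrary covariances.

In this paper we show that the cost of several walls is governed by *approximate degree* [11]. With $M=\log(1/\delta)$, a single wall costs about $M$ components. A pattern of walls costs about $M^d$, where $d$ is the least degree of a polynomial that approximates the pattern. This has three consequences for SM-POMDP.

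- Imitating a sharp softmax over $H$ modes to error $\eta\le1/3$ has exponent $\Theta(\sqrt{H\log(1/\eta)})$ with signed weights, for $\eta\ge2^{1-H}$. With nonnegative weights the exponent is $\Theta(H)$.
- When the dimension grows with the horizon and $F$ is large, the component count of exact backups can be nearly optimal even at constant relative error.
- In the same regime, projections that keep weights nonnegative can be exponentially worse than signed ones.

Our lower bounds for signed sums require a bound $W$ on the size of each component, and they depend on it only through $\log\log W$. We have not removed this assumption. Nonnegative sums need no such bound.

The form of the result comes from lifting theorems in complexity theory. Krause and Pudlák [7] use random restrictions to turn degree bounds into sparsity bounds. Sherstov [14] lifts approximate degree to matrix norms and rank, and Göös et al. [6] prove a counterpart for nonnegative juntas. These theorems do not give our bounds. A Gaussian with correlated coordinates need not have low rank, and norm arguments bound the total weight rather than the number of terms.

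Sections 2 and 3 define the models. Section 4 gives the construction and Section 5 the lower bound. Section 6 applies them to softmax modes and to backups, and also treats walls of fixed width. Section 7 concludes.

## 2 Switching-mode POMDPs

In an SM-POMDP [1], action $a$ in state $s\in\mathbb R^D$ selects one of $H$ modes with probability $p(h|s,a)$. The next state $s'$ follows that mode's linear Gaussian model, and an observation $z\in Z$ is drawn from $p(z|s')$. Each mode probability is a sum of $F$ Gaussians, and each observation likelihood is a sum of $L$ Gaussians. These models need only be approximately normalized on the region of interest.

Given a continuation $\alpha_z$ for each observation, a backup produces

$$\alpha(s)=r(s,a)+\gamma\sum_{z,h}p(h|s,a)\int p(s'|s,h,a)\,p(z|s')\,\alpha_z(s')\,ds'.$$

With zero rewards, $T$ backups from base α-functions with $K$ components produce

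$$K(FHL|Z|)^T \tag{1}$$

components. A projection replaces the result by a shorter sum, and the analysis in [1] charges it its max norm error. Four projections are discussed there: KL merging, keeping the highest peaks, L2 clustering, and greedy fitting of residuals. The first three return a nonnegative sum when given one.

We call $\pm e^{q}$ a *component* if $q$ is a concave polynomial of degree at most two. A *Gaussian sum* is a finite sum of components, and it is *nonnegative* if all signs are $+$. This definition allows components that are constant in some directions. Multiplying them by a very wide Gaussian makes them nondegenerate and changes them arbitrarily little on a bounded set.

## 3 Switching boundaries

Let the region of interest be $X=[-1,1]^D$, with walls $s_i=0$. The target is $g(\operatorname{sign}s)$ for some $g:\{-1,1\}^D\to[-1,1]$. For example, the free-space mode in the corner of a room is $\mathrm{AND}_D$, which is $1$ at $\mathbf 1=(1,\dots,1)$ and $0$ elsewhere. We also use the parity $\mathrm{PAR}_D(\sigma)=\prod_i\sigma_i$.

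**Definition 1** Let $0<\eta<1$, and let $X_\delta$ be the set of $s\in X$ with $|s_i|\ge\delta$ for all $i$. A Gaussian sum $f$ is an *$(\eta,\delta)$-model* of $g$ if $|f|\le2$ on $X$ and $|f(s)-g(\operatorname{sign}s)|\le\eta$ on $X_\delta$. The *height* of a component $G$ is $\max_X|G|$.

Logarithms are natural, and $c,C$ denote positive absolute constants. We write $M=\log(1/\delta)$ and assume $M\ge3$, except in Section 6.4.

A *$k$-junta* is a function on $\{-1,1\}^D$ that depends on at most $k$ coordinates. Let $E_k(g)$ be the max norm distance from $g$ to the sums of $k$-juntas, that is, to the polynomials of degree at most $k$. Let $E_k^+(g)$ be the distance to the sums of nonnegative $k$-juntas. The least $k$ with $E_k(g)\le\eta$ is the *approximate degree*, and $E_k^+$ defines its nonnegative version.

Parity is orthogonal to every $(D-1)$-junta, so $E_{D-1}(\mathrm{PAR}_D)=1$. The approximate degree of $\mathrm{AND}_D$ is recalled in the Appendix. For nonnegative juntas,

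$$E_k^+(\mathrm{AND}_D)=\frac{D-k}{2D-k}. \tag{2}$$

To see this, let $P$ be a sum of nonnegative $k$-juntas with error $\eta$. Its average over the $D$ neighbors of $\mathbf 1$ is at least $(1-k/D)P(\mathbf 1)$, so $\eta\ge(1-k/D)(1-\eta)$. Equality is attained by $1-\eta$ times the average of the ANDs of all $k$-subsets.

## 4 Constructing the mode model

### 4.1 A single wall

We cluster centers geometrically toward the wall, as in Newman's rational approximation of $|x|$ [10].

**Lemma 1** *For $0<\theta<1$ there is a nonnegative univariate Gaussian sum $p_+$ with $F$ components, where $M\le F\le C\theta^{-2}M\log(M/\theta)$, such that, with $p_-(t)=p_+(-t)$:*

1. *$p_++p_-\le1$ on $\mathbb R$, and $p_++p_-\ge1-\theta$ on $[-1,1]$;*
2. *$p_-(t)\le\theta$ for $t\ge\delta$.*

*Proof* It suffices to treat small $\theta$ and obtain errors $O(\theta)$. We can then divide by $1+O(\theta)$ and shrink $\theta$ by a constant factor.

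Put $\rho(y)=\delta+|y|$, $\kappa=C_0\theta^{-2}\log(M/\theta)$ with $C_0$ large, and $F=\lceil\kappa\log(1+3/\delta)\rceil$. For $1\le k\le F$ let $y_{\pm k}=\pm\delta(e^{k/\kappa}-1)$, and define

$$G_k(t)=\frac1{\sqrt{\pi\kappa}}\exp\left(-\frac{\kappa(t-y_k)^2}{\rho(y_k)^2}\right),\qquad p_+=\sum_{k>0}G_k .$$

Assign to $y_k$ the cell between it and its neighbor toward $y_0=0$. This cell has length $(1+O(\theta))\rho(y_k)/\kappa$, and the cells cover $[-3,3]$.

Fix $t$, and call $k$ *near* if $|y_k-t|\le\theta\rho(t)$. Every other $k$ satisfies $\rho(y_k)\le\rho(t)+|y_k-t|\le2|y_k-t|/\theta$. Together those terms contribute at most $2Fe^{-\kappa\theta^2/4}\le\theta$.

For near $k$ we have $\rho(y_k)=(1+O(\theta))\rho(t)$. Use the variable $\xi=\sqrt\kappa(y-t)/\rho(t)$. Up to a factor $1+O(\theta)$, the sum of the near terms lies between Riemann sums for $\pi^{-1/2}e^{-(1\pm C\theta)\xi^2}$. These integrands have total variation at most $2$, and the mesh is $O(\kappa^{-1/2})=O(\theta)$. Hence the near terms sum to at most $1+O(\theta)$. If $|t|\le1$, their cells cover $|\xi|\le\theta\sqrt\kappa/2$, so they also sum to at least $1-O(\theta)$.

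Finally, if $t\ge\delta$ then $\theta\rho(t)<t$, so every near center is positive. □

### 4.2 Several walls

**Theorem 1** *Let $d\ge1$ and $\epsilon>0$. If $E_d(g)\le\eta-\epsilon$, then $g$ has an $(\eta,\delta)$-model with at most*

$$\big(CD^3\epsilon^{-2}M\log(DM/\epsilon)\big)^d$$

*components, each of height at most $2^{d+1}$. If $E_d^+(g)\le\eta-\epsilon$, the model can be taken nonnegative.*

*Proof* Let $P$ be an approximating sum of $d$-juntas, so that $|P|\le2$. Apply Lemma 1 with $\theta=\epsilon/(10D)$.

For the signed model, draw independent signs with $\Pr(\sigma_i=1)=p_+(s_i)$, and set

$$f(s)=\mathbb E\,P(\sigma). \tag{3}$$

Then $|f|\le2$ on all of $\mathbb R^D$. Moreover, $f$ is a multilinear polynomial of degree at most $d$ in the values $p_+(s_i)$, with coefficients of magnitude at most $2^{d+1}$. Expanding it gives at most $(2DF)^d$ components. On $X_\delta$ we have $\sigma=\operatorname{sign}s$ except with probability $2D\theta$, so the error is at most $\eta-\epsilon+8D\theta$.

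For the nonnegative model, write $P$ as a nonnegative combination of products of $d$ indicators $1[\sigma_i=\pm1]$. Replace each indicator by $p_\pm(s_i)$. This again gives at most $(2DF)^d$ components. On $X$, the result lies between $(1-\theta)^d$ and $1$ times the expectation (3), now taken with probabilities $p_\pm/(p_++p_-)$. The error on $X_\delta$ is at most $\eta-\epsilon+8D\theta+2d\theta\le\eta$. □

## 5 Analysis

Theorem 1 uses only axis-aligned Gaussians of modest height. We now show that correlated coordinates and very large cancelling weights cannot lower its exponent.

**Theorem 2** *Let $1\le d\le D$ and $0<\epsilon<1$, and let $f$ be an $(\eta,\delta)$-model of $g$ with $N$ components. Assume one of the following.*

*(a) $E_{d-1}(g)>\eta+\epsilon$, and all heights are at most $W$, where $W\ge3$.*

*(b) $E^+_{d-1}(g)>\eta+\epsilon$, and $f$ is nonnegative. In this case set $W=3$.*

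*Then*

$$N\ge\left(\frac{c\,d\,M}{D^2\log(DM\epsilon^{-1}\log W)}\right)^d. \tag{4}$$

We will inspect $f$ at a random distance from each wall. A component can distinguish the two sides of a wall only if its width roughly matches that distance. If there are few components, none matches $d$ walls at once, and $f$ then behaves like a sum of $(d-1)$-juntas.

Write $f=\sum_jG_j$. In case (b), $0\le G_j\le f\le2$ on $X$, so heights are at most $W$ in both cases. Set

$$\ell=\log(44DNW/\epsilon),\qquad \Lambda=32DN(3\ell)^{D+2}/\epsilon .$$

Let $r$ be the least even integer with $r\ge2\ell$. Since $\ell>4$, we have $r+2\le3\ell$.

### 5.1 One component along one coordinate

For $G_j=\pm e^{q_j}$, put $A_{ji}=-\frac12\partial_i^2q_j\ge0$ and $\beta_{ji}=\max(1,\sqrt{A_{ji}})$. These numbers do not depend on the state.

**Lemma 2** *Fix all coordinates except the $i$-th in $[-1,1]$, write $G(t)$ for the restriction of $G_j$, and let $\beta=\beta_{ji}$.*

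1. *On $|t|\le1/(2\beta)$, the function $G$ is within $2eW2^{-r}$ of a polynomial of degree less than $r$, and $|G(t)-G(0)|\le2eW\beta|t|$.*
2. *If $\beta>1$, the set of $t\in[-1,1]$ with $|G(t)|\ge e^{-\ell}$ is an interval of length at most $\sqrt{8\ell}/\beta$, or is empty.*

*Proof* For real $x,y$ we have $|G(x+\mathrm iy)|=|G(x)|e^{A_{ji}y^2}$. Thus $|G|\le eW$ on the complex disc of radius $1/\beta$ about $0$. By Cauchy's estimate, the $k$-th Taylor coefficient has magnitude at most $eW\beta^k$. Summing geometric series proves part 1.

For part 2, concavity makes the set an interval, say of length $\lambda$. On it, $-\ell\le q_j\le\log W\le\ell$. The value of $q_j$ at the midpoint exceeds the mean of its endpoint values by $\beta^2\lambda^2/4$. Hence $\beta^2\lambda^2/4\le2\ell$. □

### 5.2 Choosing the scales

Suppose, toward a contradiction, that

$$M>\log2\Lambda\qquad\text{and}\qquad N\binom Dd\left(\frac{2\log\Lambda}{M-\log2\Lambda}\right)^d<1. \tag{5}$$

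Choose $a_1,\dots,a_D\in[2\delta,1/\Lambda]$ independently, with $\log a_i$ uniform. For component $j$, call coordinate $i$

- *flat* if $\beta_{ji}a_i\le1/\Lambda$,
- *thin* if $\beta_{ji}a_i\ge\Lambda$,
- *active* otherwise.

A coordinate is active with probability at most $2\log\Lambda/(M-\log2\Lambda)$. By (5) and a union bound, we can fix the $a_i$ so that **every component has fewer than $d$ active coordinates**.

Next we choose a grid on which the thin components are negligible. Let $t_k=\cos((2k-1)\pi/2r)$, $1\le k\le r$, be the Chebyshev nodes. As $r$ is even, $|t_k|\ge1/r$. Draw $u_i$ independently and uniformly from $[1/2,1]$, and put $v_i=u_ia_i$. The grid is the product of the sets

$$\{v_i,-v_i\}\cup\{\Lambda v_it_k/2:1\le k\le r\}.$$

Since $\Lambda\ge2r$, the $i$-th coordinate of a grid point has the form $u_ib$, with $b$ fixed and $a_i\le|b|\le\Lambda a_i/2\le1/2$. The grid therefore lies in $X_\delta$. Given the other coordinates, the $i$-th has density at most $2/a_i$.

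Suppose coordinate $i$ is thin for $G_j$. By Lemma 2, a given grid point has $|G_j|\ge e^{-\ell}$ with probability at most

$$\frac{2\sqrt{8\ell}}{\beta_{ji}a_i}\le\frac{6\sqrt\ell}{\Lambda}.$$

Because $6N(r+2)^D\sqrt\ell<\Lambda$, we can fix the $u_i$ so that **every component with a thin coordinate is smaller than $e^{-\ell}$ in magnitude on the whole grid**.

Write $\sigma v=(\sigma_1v_1,\dots,\sigma_Dv_D)$. Then $|f(\sigma v)-g(\sigma)|\le\eta$ for every sign vector $\sigma$.

### 5.3 Nonnegative weights

Discard the components that have a thin coordinate. In each remaining $G_j(\sigma v)$, set the flat coordinates to zero one at a time. By Lemma 2, this changes the value by at most $2eDW/\Lambda$. What remains is a nonnegative function of the active signs alone.

Thus $f(\sigma v)$ is within $N\max(e^{-\ell},2eDW/\Lambda)\le\epsilon$ of a sum of nonnegative $(d-1)$-juntas. This contradicts (b).

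### 5.4 Signed weights

The preceding estimate is linear in $W$, which is too weak when large components cancel. We instead modify the evaluation of $f$ by interpolation. The modification changes $f$ only slightly, because $f$ is bounded. It also removes almost all dependence of each component on its flat signs.

Let $Q_k$ be the Lagrange basis for the nodes $t_k$, and put $w_k=\frac12\big(Q_k(2/\Lambda)-Q_k(-2/\Lambda)\big)$. Since $|Q_k'|\le r^2$ on $[-1,1]$ (see the Appendix),

$$w:=\sum_k|w_k|\le\frac{2r^3}{\Lambda}\le\frac{\epsilon}{16D}.$$

For a function $\phi$ of the $i$-th coordinate, define

$$R_i^{\pm}\phi=\phi(\pm v_i)\mp\sum_kw_k\,\phi(\Lambda v_it_k/2).$$

If $\phi$ is a polynomial of degree less than $r$, the sum equals $\frac12(\phi(v_i)-\phi(-v_i))$, and so $R_i^+\phi=R_i^-\phi$. Let $R^\sigma=R_1^{\sigma_1}\otimes\dots\otimes R_D^{\sigma_D}$. This functional uses only grid points, and its norm is at most $(1+w)^D\le1+\epsilon/8$. Since $|f|\le2$,

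$$|R^\sigma f-f(\sigma v)|\le2\big((1+w)^D-1\big)\le\epsilon/4. \tag{6}$$

Now consider a single component. If it has a thin coordinate, then $|R^\sigma G_j|\le2e^{-\ell}$.

Otherwise, let $i$ be flat for it. All grid values of coordinate $i$ lie within $\Lambda a_i/2\le1/(2\beta_{ji})$ of zero. Lemma 2 therefore applies on every grid line in direction $i$, and $R_i^+-R_i^-$ annihilates the polynomial it provides. That polynomial may differ from line to line, which is why correlations between coordinates do no harm. Applying the other $D-1$ functionals, we find that flipping $\sigma_i$ changes $R^\sigma G_j$ by at most

$$2(1+w)^D\cdot2eW2^{-r}\le22We^{-\ell}.$$

So $\sigma\mapsto R^\sigma G_j$ is within $22DWe^{-\ell}$ of a function of its active signs.

Summing over $j$, the function $R^\sigma f$ is within $22DNWe^{-\ell}=\epsilon/2$ of a sum of $(d-1)$-juntas. Together with (6), this gives $E_{d-1}(g)\le\eta+3\epsilon/4$, contradicting (a).

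### 5.5 Completing the proof

We have shown that (5) fails. Let $J=\log(DM\epsilon^{-1}\log W)\ge1$. If $N\ge M^D$, then (4) holds. Otherwise $\ell\le\log(44D/\epsilon)+D\log M+\log W$, which gives $\log\Lambda\le C_1DJ$ for an absolute constant $C_1$.

If $M\le4C_1DJ$, the right side of (4) is at most $1$ for small $c$. The hypotheses exclude $f=0$, so (4) holds. If $M>4C_1DJ$, then $M-\log2\Lambda\ge M/2$, and the failure of (5) gives

$$N\ge\binom Dd^{-1}\left(\frac{M}{4C_1DJ}\right)^d.$$

The inequality $\binom Dd\le(eD/d)^d$ completes the proof of Theorem 2. □

### 5.6 Analysis summary

Theorems 1 and 2 together determine the exponent.

**Corollary 1** *Fix $D$, $g$, $\eta$ and $d\ge1$ with $E_d(g)<\eta<E_{d-1}(g)$, and let $\delta\to0$. Allow heights up to $W$, where $W\ge2^{d+1}$ and $\log\log W\le M^{o(1)}$. Then the least number of components in an $(\eta,\delta)$-model of $g$ is $M^{d+o(1)}$. For nonnegative models the same holds with $E^+$ in place of $E$, with no assumption on heights.*

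**Table 1** The exponent $d$ in Corollary 1, for $\eta$ different from the thresholds $E_k$ and $E_k^+$

| Target | Signed weights | Nonnegative weights |
|---|---|---|
| One wall, $\eta<1/2$ | $1$ | $1$ |
| $\mathrm{AND}_2$, $1/4<\eta<1/3$ | $1$ | $2$ |
| $\mathrm{AND}_D$, $2^{-D}\le\eta\le1/3$ | $\Theta(\sqrt{D\log(1/\eta)})$ | $\lceil D(1-2\eta)/(1-\eta)\rceil$ |
| $(1+\mathrm{PAR}_D)/2$, $\eta<1/2$ | $D$ | $D$ |

## 6 Examples

### 6.1 Softmax modes: the cost of a closed form

Consider a softmax over $H=D+1$ modes with logits $0,-s_1/\tau,\dots,-s_D/\tau$. The first mode has probability

$$p_\tau(s)=\Big(1+\sum_ie^{-s_i/\tau}\Big)^{-1}.$$

**Theorem 3** *Fix $D$ and $\eta<1/2$ with $E_d(\mathrm{AND}_D)<\eta<E_{d-1}(\mathrm{AND}_D)$. As $\tau\to0$, the least number of components in a Gaussian sum within $\eta$ of $p_\tau$ on $X$ is $(\log1/\tau)^{d+o(1)}$. Heights are bounded as in Corollary 1, with $M=\log(1/\tau)$. For nonnegative sums the same holds with $E^+$, with no assumption on heights.*

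*Proof* Fix a sufficiently small $\epsilon>0$. With $\delta=\tau\log(D/\epsilon)$, the function $p_\tau$ is within $\epsilon$ of $\mathrm{AND}_D(\operatorname{sign}s)$ on $X_\delta$. Theorem 2 then gives the lower bound.

For the upper bound, let $Y_i=\Gamma_i-\Gamma_0$, where the $\Gamma_i$ are independent standard Gumbel variables. Then $p_\tau(s)=\Pr(Y\le s/\tau)$, and each $Y_i$ has density at most $1/4$. Put $\theta=\epsilon/(10D)$. Choose a finitely supported $Y'$ whose distribution function is uniformly within $\theta$ of that of $Y$. This choice does not depend on $\tau$.

Let $f_0$ be an $(\eta-\epsilon,\theta\tau/2)$-model of $\mathrm{AND}_D$ from Theorem 1, and set $f(s)=\mathbb E f_0((s-\tau Y')/2)$. For small $\tau$ and $s\in X$, the argument of $f_0$ lies in $X$. It lies in $X_{\theta\tau/2}$ except with probability $3D\theta$. Hence $|f-p_\tau|\le\eta-\epsilon+9D\theta+\theta\le\eta$. The averaging preserves nonnegative weights and multiplies the number of components by a constant. □

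### 6.2 Reflecting walls: exact backups can be nearly optimal

The next two problems have one action and zero rewards, with all payoffs supplied by the base α-functions. They use $p_\pm$ from Lemma 1 with $\theta=1/(100D)$. Decreasing $\delta$ makes $F$ as large as we like, and $M\le F\le CD^2M\log(DM)$. For constant $\epsilon$, Theorem 2 therefore gives $N\ge F_*^{\,d}$, where

$$F_*=\frac{cF}{D^4\log^2(DF\log W)}.$$

When $\log F/\log D\to\infty$ and $\log\log W\le F^{o(1)}$, we have $F_*=F^{1-o(1)}$.

We describe both problems with noiseless transitions and degenerate components. To obtain nondegenerate models, add a small multiple of the identity to every noise covariance and every inverse covariance. The finitely many $T$-step α-functions vary continuously under this change, uniformly on $X$. We take the change small enough to move them by at most $0.01\gamma^T$ and to preserve strict optimality. The proofs below allow for this error.

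In the first problem $D=2T+1$ and $s=(x_0,\dots,x_T,y_1,\dots,y_T)$. Mode $h\in\{+,-\}$ has probability $p_h(x_0)$ and leads to

$$s'=(hx_1,x_2,\dots,x_T,x_0,\;y_2,\dots,y_T,y_1).$$

Observation $z\in\{+,-\}$ has likelihood $p_z(s'_D)$, where $s'_D$ is the last coordinate. Let $\varphi=p_+-p_-$. The base α-functions are $\pm\varphi(x_0)$, corresponding to a final guess of the sign of $x_0$. The count (1) is $2F(4F^2)^T=(2F)^D$.

**Theorem 4** *In this problem there is a belief whose optimal $T$-step α-function $\alpha_T$ has the following property. Every Gaussian sum within $\gamma^T/2$ of $\alpha_T$ on $X$, with heights at most $W\gamma^T$, has at least $F_*^{\,D}$ components.*

*Proof* A policy tree assigns a guess $\pi(z_1,\dots,z_T)=\pm1$ to each observation sequence. Since $\varphi$ is odd, $\sum_hp_h(x_0)\varphi(hx_1)=\varphi(x_0)\varphi(x_1)$. By induction, the tree has α-function

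$$\gamma^T\prod_{i=0}^T\varphi(x_i)\sum_{z_1,\dots,z_T}\pi(z_1,\dots,z_T)\prod_{i=1}^Tp_{z_i}(y_i).$$

Take the belief in which $x_0=1$ and the pairs $(x_i,y_i)$ are independent and uniform on $\{(1,1),(-1,-1)\}$. Then $\mathbb E[\varphi(x_i)p_z(y_i)]=z\varphi(1)^2/2$. The unique optimal tree is therefore $\pi=\prod_iz_i$, and $\alpha_T=\gamma^T\prod_{i=1}^D\varphi(s_i)$.

For $\delta\le|t|\le1$ we have $|\varphi(t)-\operatorname{sign}t|\le3\theta$. Thus any approximation in the theorem, divided by $\gamma^T$, is a $(0.54,\delta)$-model of $\mathrm{PAR}_D$. Apply Theorem 2(a) with $d=D$ and $\epsilon=0.4$. □

### 6.3 Collision avoidance: the benefit of negative weights

In the second problem $D=T+1$, and the agent must clear one wall at each step. Mode $+$ has probability $p_+(s_1)$ and shifts the state to $(s_2,\dots,s_D,s_1)$. Mode $-$ has probability $p_-(s_1)$ and moves it to the crash state $-\mathbf 1$. There is one uninformative observation, and the base α-function is $p_+(s_1)$. The $T$-step value function consists of a single α-function $\alpha_T$, all of whose weights are nonnegative.

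**Theorem 5** *Consider Gaussian sums within $\gamma^T/4$ of $\alpha_T$ on $X$.*

1. *Every nonnegative such sum has at least $F_*^{\lceil D/2\rceil}$ components, where $W=3$.*
2. *There is a signed such sum with at most $(2DF)^{C\sqrt D}$ components.*
3. *Every such sum with heights at most $W\gamma^T$ has at least $F_*^{\,c\sqrt D}$ components.*

*Proof* A trajectory that crashes remains at $-\mathbf 1$ and receives $p_+(-1)\le\theta$. Hence $\gamma^{-T}\alpha_T$ is within $\theta$ of $\prod_ip_+(s_i)$. On $X_\delta$ this product is within $2D\theta$ of $\mathrm{AND}_D(\operatorname{sign}s)$. Any sum in the theorem, divided by $\gamma^T$, is therefore a $(0.29,\delta)$-model of $\mathrm{AND}_D$.

Take $\epsilon=0.04$ in Theorem 2. By (2), $E_k^+(\mathrm{AND}_D)>1/3$ for $k<D/2$, which proves part 1. Part 3 follows because the approximate degree of $\mathrm{AND}_D$ at error $1/3$ is $\Omega(\sqrt D)$.

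For part 2, take $P$ of degree $O(\sqrt D)$ within $1/5$ of $\mathrm{AND}_D$, and define $f$ by (3). With the same random signs, $\prod_ip_+(s_i)=\mathbb E\,\mathrm{AND}_D(\sigma)$. So $f$ is within $1/5$ of this product everywhere, and $\gamma^Tf$ is the required sum. □

Part 1 applies to KL merging, highest peaks and L2 clustering, however they are interleaved with the backups. Of the four projections, only residual fitting can produce the negative weights used in part 2. We do not claim that its greedy rule finds such a sum.

### 6.4 Walls of fixed width

The bounds above are strongest for very sharp walls. An exponential gap between signed and nonnegative weights also holds at a fixed width.

**Theorem 6** *Consider $(1/3,1/4)$-models of $\mathrm{AND}_D$ that satisfy $|f|\le2$ on all of $\mathbb R^D$, and let $D\to\infty$.*

1. *There is a signed model with $2^{O(\sqrt D\log D)}$ components.*
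2. *In every model, the peak values $\sup_{\mathbb R^D}|G_j|$ sum to $2^{\Omega(\sqrt D)}$.*
3. *Every nonnegative model has $2^{\Omega(D/\log D)}$ components.*

*Proof* Part 1 is the signed construction of Theorem 1 with $M=3$.

Part 2 follows directly from the known bound for disjointness in the Appendix. At $s=\frac34\mathbf 1-\frac12(x+y)$ with $x,y\in\{0,1\}^D$, the target is the disjointness matrix. A component with finite peak value $b$ equals $\pm b$ times an average of functions $\cos(\xi\cdot(s-s_0))$. As a function of $(x,y)$, each cosine is an inner product of unit vectors. The component therefore has factorization norm at most $b$.

For part 3, let $\mu=\mathcal N(\frac58\mathbf 1,\lambda^2I)$, and let $\mu_i$ be the same distribution with the $i$-th mean negated. Choose $\lambda$ so that $2De^{-9/(128\lambda^2)}=0.01$. Then each distribution puts mass at least $0.99$ on the cell of $X_{1/4}$ containing its mean. Writing $\mu(f)=\int f\,d\mu$, we get

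$$\mu(f)\ge0.66,\qquad\mu_i(f)\le0.36 .$$

Change coordinates so that $\mu$ is standard normal. Then $\mu_i$ is its shift by $-\Delta$ in coordinate $i$, where $\Delta=5/(4\lambda)=O(\sqrt{\log D})$.

For a component $G$, the measure $G\,d\mu/\mu(G)$ is a Gaussian $\mathcal N(m,V)$ with $V\preceq I$. Put $B=|m|^2+\operatorname{tr}(I-V)$. Comparing densities at $m$ gives

$$\mu(G)=G(m)e^{-|m|^2/2}\sqrt{\det V}\le2e^{-B/2}.$$

The Gaussian moment generating function and Jensen's inequality give

$$\frac1D\sum_i\frac{\mu_i(G)}{\mu(G)}=\frac1D\sum_ie^{-\Delta m_i-\Delta^2(1-V_{ii})/2}\ge\exp\left(-\Delta\sqrt{B/D}-\frac{\Delta^2B}{2D}\right).$$

If $B\le D/(9\Delta^2)$, the right side exceeds $2/3$. All components of this kind together contribute at most $\frac32\cdot0.36=0.54$ to $\mu(f)$. The remaining components contribute at least $0.12$ in total, and at most $2e^{-D/(18\Delta^2)}$ each. Hence $N\ge0.06\,e^{D/(18\Delta^2)}$. □

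## 7 Conclusion

For sharp walls, approximate degree determines the exponent of the number of Gaussians that a switching boundary requires. This quantifies the cost of replacing a softmax by a closed-form mode model. In high dimension it also shows that α-function projection may save almost nothing in the exponent, and that negative weights can save an exponential amount.

Our bounds concern the max norm approximation of mode models and α-functions. They do not show that good policies are hard to find by other means. It remains open whether the bound on heights can be removed from Theorem 2(a), and whether an efficient general projection can match the signed construction of Theorem 5.

## Appendix

We use the following known results.

**Chebyshev interpolation.** Let $T_n$ be the Chebyshev polynomials. The Lagrange basis at the zeros $t_k$ of $T_r$ is

$$Q_k(t)=\frac1r\Big(1+2\sum_{n=1}^{r-1}T_n(t_k)T_n(t)\Big).$$

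On $[-1,1]$ we have $|T_n|\le1$ and $|T_n'|\le n^2$, so $|Q_k'|\le r^2$.

**Approximate degree of AND** (Nisan and Szegedy [11]; Buhrman et al. [2]). For $2^{-D}\le\eta\le1/3$, the least $k$ with $E_k(\mathrm{AND}_D)\le\eta$ is $\Theta(\sqrt{D\log(1/\eta)})$.

**Disjointness** (Razborov [13]; Sherstov [14]). The factorization norm of a matrix $A$ is the least value of $\max_x\|u_x\|\max_y\|v_y\|$ over all representations $A_{xy}=\langle u_x,v_y\rangle$. The disjointness matrix is indexed by $x,y\in\{0,1\}^D$. Its entry is $1$ if $x\cdot y=0$ and $0$ otherwise. Every real matrix entrywise within $1/3$ of it has factorization norm $2^{\Omega(\sqrt D)}$.
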